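# A Sharp Damping Threshold for Graph Waves with Adaptive Edge Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Oscillatory Graph Neural Networks (GNNs) carry information over long distances by running a weakly damped wave equation on the graph. In the recent STORM architecture, the weight of an edge may be recomputed at every step and may differ between its two directions. In this work, we ask how much damping this freedom requires when the weights move by an arbitrarily small amount. For symmetric weights, any positive damping is enough. In general it is not. On graphs of maximum degree $d\ge3$, a layer with step size $\epsilon$ tolerates some fixed positive amount of modulation if and only if its damping exceeds $2\kappa-\epsilon\kappa^2$, where $\kappa=\sqrt{d-1}-1$. This is the critical damping at the bottom of the spectrum of the infinite $d$-regular tree. Above the threshold, a fixed number of steps compose to a stochastic matrix, so the wave obeys a maximum principle. At or below it, arbitrarily small periodic modulations cause exponential growth on a finite tree, although every snapshot is stable. On grids of any dimension, the threshold is zero.

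## 1 Introduction

Second-order dynamics are a common remedy for the loss of information in deep message passing [1, 2, 3]. A diffusion averages its input and forgets it, whereas a lightly damped wave keeps it in motion for a long time. STORM, introduced by Gravina et al. [1], brings this idea to temporal graphs. It also learns the medium: a small network computes each edge weight from the states of the two endpoints, possibly at every step and with no symmetry constraint.

Stability analyses of such layers usually freeze the graph operator [4, 5] or neglect it under a small-coupling approximation [1]. One might expect small changes of the weights to cost only a small amount of damping. This is what happens in classical parametric resonance [6]. It is also true on any single graph, but the tolerance may shrink as the graph grows, and a GNN applies the same parameters to graphs of all sizes. This leads to our question:

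*How much damping does a wave layer need in order to tolerate some modulation of its edge weights, however small, on all graphs of a given maximum degree?*

The answer is a positive constant, and we determine it exactly.

The contributions of this work are the following. **(i)** We show that the threshold is the critical damping of the eigenvalue $d-2\sqrt{d-1}$. For small steps it equals $2(\sqrt{d-1}-1)$, whereas the standard sufficient condition for switching networks asks for $2\sqrt d$. **(ii)** Above the threshold, we prove that the layer is a Markov averaging when observed every $N$ steps, with $N$ independent of the graph. On grids this holds for every positive damping. **(iii)** At and below the threshold, we construct finite trees on which arbitrarily small periodic modulations cause exponential growth, and we realize these modulations with STORM's own rule for the weights.

## 2 Waves in a Modulated Medium

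In this section, we fix the model and the notion of stability. Appendix A discusses earlier work.

### 2.1 Preliminaries

Unless stated otherwise, graphs are finite, simple and connected, with maximum degree at most $d$. Each ordered pair of neighbors carries a weight $a_{ij}(t)$, and

$$(\mathbf L_th)(i)=\sum_{j\sim i}a_{ij}(t)\,\big(h(i)-h(j)\big).$$

We write $\mathbf L$ for the Laplacian with unit weights. The weights form a **$\delta$-modulation** if $|a_{ij}(t)-1|\le\delta$ for all neighbors $i,j$ and all $t$. We do not require $a_{ij}(t)=a_{ji}(t)$.

### 2.2 The Damped Wave Layer

We study one channel of the STORM update [1, Eq. (3)], with unit channel weight, constant damping $\gamma$ and no forcing:

$$v_{t+1}=v_t-\epsilon(\mathbf L_th_t+\gamma v_t),\qquad h_{t+1}=h_t+\epsilon v_{t+1}.\tag{1}$$

With $\beta=1-\epsilon\gamma$ and $h_{-1}=h_0-\epsilon v_0$, this reads

$$h_{t+1}=(1+\beta)h_t-\beta h_{t-1}-\epsilon^2\mathbf L_th_t.\tag{2}$$

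Throughout, $\epsilon^2d\le1$ and $0<\gamma<1/\epsilon$. Since only small modulations matter, we also take $0<\delta<\beta$.

**Frozen weights.** A mode with eigenvalue $\lambda$ evolves with the two roots of

$$z+\beta/z=1+\beta-\epsilon^2\lambda.\tag{3}$$

Put $\bar\lambda=2d(1+\delta)$. Since $\epsilon^2\bar\lambda<2(1+\beta)$, both roots lie in the open unit disc for $0<\lambda\le\bar\lambda$. For $\lambda=0$, the mode converges to $(h_0-\beta h_{-1})/(1-\beta)$. A mode is *critically damped* when $\epsilon^2\lambda=(1-\sqrt\beta)^2$, which makes $\sqrt\beta$ a double root.

**Definition 2.1.** The layer is *robustly stable* on a class of graphs if there is $\delta>0$ such that every trajectory of Equation (1) is bounded, on every graph of the class and under every $\delta$-modulation.

The bound may depend on the graph and on the modulation. Only $\delta$ has to be uniform.

## 3 Theoretical Analysis

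In this section, we state the threshold and describe the dynamics on each side of it. All proofs are in Appendix C.

### 3.1 The Threshold

Let

$$\kappa=\sqrt{d-1}-1,\qquad \gamma_d=2\kappa-\epsilon\kappa^2.$$

**Theorem 3.1 (Sharp threshold).** *Let $d\ge3$. The layer is robustly stable on the graphs of maximum degree at most $d$ if and only if $\gamma>\gamma_d$. The same holds for the trees of maximum degree at most $d$.*

This follows from Theorems 3.2 and 3.3 below. The condition $\gamma>\gamma_d$ is equivalent to

$$(1-\sqrt\beta)^2>\epsilon^2\big(d-2\sqrt{d-1}\big).\tag{4}$$

The number $d-2\sqrt{d-1}$ is the bottom of the Laplacian spectrum of the infinite $d$-regular tree [7]. Stability on all finite graphs therefore holds exactly when the lowest frequency of this infinite tree is overdamped. As $\epsilon\to0$, the threshold is about $0.83$ for $d=3$ and $1.46$ for $d=4$. The standard sufficient condition (Appendix A) gives $3.46$ and $4$.

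### 3.2 Averaging Above the Threshold

Introduce the local coordinate

$$g_t=h_t+\gamma^{-1}\big(2\beta v_t-\epsilon\mathbf Lh_t\big).$$

The pair $(h_t,g_t)$ determines the state. A *$k$-dimensional grid* is a Cartesian product of $k$ paths or cycles.

**Theorem 3.2 (Averaging).** *Consider either*

*(a) all graphs of maximum degree at most $d$, with $d\ge3$ and $\gamma>\gamma_d$, or*

*(b) all $k$-dimensional grids, with $d=2k$ and any $\gamma\in(0,1/\epsilon)$.*

*There are $N$, $K$ and $\delta>0$, depending only on $d,\epsilon,\gamma$, such that under every $\delta$-modulation each map $(h_t,g_t)\mapsto(h_{t+N},g_{t+N})$ is a row-stochastic matrix. Moreover, $h_t$ converges to a constant vector, and*

$$\|h_t\|_\infty+\|v_t\|_\infty\le K\big(\|h_0\|_\infty+\|v_0\|_\infty\big).$$

The theorem covers weights computed from the states, since it holds for every sequence of weights. Together with Theorem 3.1, it shows that the layer is robustly stable on all bounded-degree graphs only when it acts as an averaging over blocks of steps. In that regime, every frozen mode with non-real roots shrinks by a factor $\sqrt\beta<1-\epsilon\kappa$ per step.

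### 3.3 Instability Below the Threshold

**Theorem 3.3 (Instability).** *Let $d\ge3$ and $\gamma\le\gamma_d$. For every $\delta>0$, there are a finite tree of maximum degree $d$ and a time-periodic $\delta$-modulation for which Equation (1) has an exponentially growing trajectory. If the weights are frozen at any one time, all trajectories converge.*

The construction uses a branching region with long paths on both sides, and works in three stages.

1. A slowly falling positive signal enters the branching region. Small changes of the wave speed, accumulated over a long distance, make it steep.
2. Below the threshold, a steep signal has a negative effective diffusion coefficient, so it can change sign. The negative part is then flattened again and carried out along a path.
3. The paths store values for a long time. The stored undershoot enlarges the range of the signal, and the cycle repeats.

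Appendix B shows that STORM's adaptive weights can generate this modulation from a bounded input.

### 3.4 The Role of Symmetry

Theorem 3.2(b) shows that degree alone does not cause the instability, and Theorem 3.3 shows that it cannot be seen in any snapshot. A standard small-gain argument shows that it also requires asymmetry.

**Proposition 3.4 (Symmetric weights).** *For every $\gamma\in(0,1/\epsilon)$ there is $\delta>0$ such that all trajectories converge, on all graphs of maximum degree at most $d$, under every $\delta$-modulation with $a_{ij}(t)=a_{ji}(t)$.*

## 4 Conclusions

We determined the exact damping that a wave layer needs in order to tolerate small, time-varying, direction-dependent weights on graphs of bounded degree. It does not vanish with the size of the modulation, and it coincides with the onset of a maximum principle. A weakly damped layer can still have a tolerance independent of graph size, provided that its weights are symmetrized or its graphs are grids. Finding the threshold for a fixed positive $\delta$, and for other graph classes, remains open.

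## A Related Work

**Oscillatory GNNs.** The stability argument for STORM, and its extension to gradually changing graphs, neglect the Laplacian term [1, Theorem 3.2 and Appendix C.6]. The modal analysis in [4] and the propagation analysis in [5] hold the operator fixed. We keep the coupling and allow it to vary arbitrarily within a small range.

**Second-Order Consensus.** For switching directed networks, the standard method changes variables so that the dynamics becomes an averaging; see, for example, [8, 9]. For Equation (2), it amounts to the identity

$$h_{t+1}-\sqrt\beta\,h_t=\sqrt\beta\,(h_t-\sqrt\beta\,h_{t-1})+\big((1-\sqrt\beta)^2\mathbf I-\epsilon^2\mathbf L_t\big)h_t.$$

The coefficients are nonnegative when $(1-\sqrt\beta)^2\ge\epsilon^2d(1+\delta)$. This is the best size-independent condition that we know for time-varying asymmetric weights. For small modulations, Theorem 3.1 replaces $d$ by $d-2\sqrt{d-1}$ and shows that no further improvement is possible.

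For static directed weights in continuous time, it suffices that $\gamma^2$ exceed twice the largest weighted degree [10]. The conditions in [11] exploit small asymmetry, but they are time-invariant and their explicit forms involve the spectral gap. In [6], all weights are modulated together, and the damping that resonance can overcome is proportional to the amplitude. The size-dependent instabilities in [12] concern static networks with relative feedback.

**Tools.** The stable side uses Schoenberg's theorem [13] and the classical relation between Chebyshev polynomials and regular trees [14, 15]. On the unstable side, we write down a solution first and read off the coefficients afterwards. This idea comes from the counterexamples to unique continuation of Pliś, Cohen and Meshkov; see [16]. Slowly varying phases, and negative effective diffusion in damped hyperbolic systems, are classical [17].

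## B Realization by Adaptive Resistances

STORM computes $a_{ij}=\mathrm{MLP}([\mathbf h^i,\mathbf h^j])$ and uses the damping $\mathrm{ReLU}(\mathbf H\mathbf W_D)$. Take three channels, the channel matrix $\mathbf W=\mathrm{diag}(1,0,0)$, and the forcing $F=\mathbf X_t$.

Keep the third channel equal to $1$, and choose $\mathbf W_D$ so that it supplies damping $\gamma$ to all channels. The second channel does not involve the Laplacian. A bounded periodic input can therefore make it follow labels that are distinct for all pairs (node, time modulo the period). A two-layer ReLU network interpolates any function on a finite set, so it can recover the weights of Theorem 3.3 from these labels.

The first channel receives no input and obeys Equation (1). For a suitable initial state, it grows exponentially.

## C Proofs of the Theoretical Statements

### C.1 Shifted Chebyshev Polynomials

For an integer $m\ge1$, let $\mathcal P_m$ be the cone of polynomials with nonnegative coefficients in the Gegenbauer basis $(C_n^m)_{n\ge0}$. By Schoenberg's theorem [13], a polynomial $F$ lies in $\mathcal P_m$ if and only if $F(\langle\cdot,\cdot\rangle)$ is a positive semidefinite kernel on the unit sphere of $\mathbb R^{2m+2}$. Hence $\mathcal P_{m+1}\subset\mathcal P_m$, and $\mathcal P_m$ is closed under products. We also use the identities

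$$(C_n^m)'=2m\,C_{n-1}^{m+1},\qquad (n+m)\,C_n^m=m\big(C_n^{m+1}-C_{n-2}^{m+1}\big).\tag{5}$$

The first shows that $\mathcal P_m$ is closed under differentiation. By Taylor's formula, it is then closed under $F(y)\mapsto F(y+\eta)$ for $\eta\ge0$ and under $F(y)\mapsto F(\mu y)$ for $\mu\ge1$.

Let $T_N$ and $U_N=C_N^1$ be the Chebyshev polynomials, and put $W_N=(y^2-1)U_{N-1}$.

**Lemma C.1.** *Let $(F_N)$ be one of the families $(U_N)$, $(T_N)$, $(W_N)$. For every $m\ge1$ and $\eta>0$, we have $F_N(y+\eta)\in\mathcal P_m$ for all large $N$.*

*Proof.* We first show that each fixed coefficient is eventually positive. The $n$-th coefficient is a positive multiple of

$$\int_{-1}^1F_N(y+\eta)\,C_n^m(y)\,(1-y^2)^{m-1/2}\,dy.$$

On $[-1,1]$ we have $|F_N|\le N+1$. On $(1,\infty)$, $F_N$ is positive and increasing, and $F_N(y)^{1/N}\to y+\sqrt{y^2-1}$. Choose $1-\eta<y_0<y_1<1$ with $C_n^m>0$ on $[y_0,1]$. The contribution of $[y_1,1]$ is exponentially larger than that of $[-1,y_0]$, so the integral is eventually positive.

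Next, Taylor's formula gives

$$C_n^m(y+\eta)=C_n^m+2m\eta\,C_{n-1}^{m+1}+2m(m+1)\eta^2\,C_{n-2}^{m+2}+\cdots.$$

All terms after the first lie in $\mathcal P_{m+1}$. By Equation (5), the only negative contribution in the basis $(C_j^{m+1})_j$ is $-\frac m{n+m}C_{n-2}^{m+1}$. The third term contributes $2m\eta^2(n+m-1)$ to the same coefficient. Thus

$$C_n^m(y+\eta)\in\mathcal P_{m+1}\qquad\text{for }n\ge1/\eta.\tag{6}$$

We now treat $U_N$ by induction on $m$, for all $\eta$ at once. The case $m=1$ holds because $U_N\in\mathcal P_1$. Suppose that $U_N(y+\eta/2)\in\mathcal P_m$, and shift its expansion by another $\eta/2$. By Equation (6), only coefficients of index less than $2/\eta$ can be negative in the basis $(C_j^{m+1})_j$. These are eventually positive by the first paragraph.

Finally, $T_N'=NU_{N-1}$ and $W_N'=(N-1)T_N+U_N$. If $F'\in\mathcal P_{m+1}$, then by Equation (5) only the zeroth coefficient of $F$ in the basis $(C_j^m)_j$ can be negative. The first paragraph handles that coefficient, first for $T_N$ and then for $W_N$. □

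### C.2 Proof of Theorem 3.2

**The covering graph.** Let $\mathbb X$ be the infinite $d$-regular tree, with $\rho=2\sqrt{d-1}$, in case (a). Let it be $\mathbb Z^k$, with $\rho=2k$, in case (b). Write $\mathbf A$ for its adjacency matrix, and put

$$\mathbf M=\frac{(1+\beta)\mathbf I-\epsilon^2\mathbf L}{2\sqrt\beta}=\mu_0\mathbf I+\mu_1\frac{\mathbf A}\rho,\qquad \mu_0=\frac{1+\beta-\epsilon^2d}{2\sqrt\beta}>0,\quad \mu_1=\frac{\epsilon^2\rho}{2\sqrt\beta}.$$

In both cases $(1-\sqrt\beta)^2>\epsilon^2(d-\rho)$, which says that $\mu_0+\mu_1>1$.

**Lemma C.2.** *For each family in Lemma C.1 and all large $N$, we have $F_N(\mathbf M)_{ij}>0$ whenever $\mathrm{dist}(i,j)\le\deg F_N$.*

*Proof.* Take $m=2$ for the tree and $m=k$ for the lattice. We claim that $F(a\mathbf I+b\mathbf A/\rho)$ is entrywise nonnegative whenever $F\in\mathcal P_m$, $a,b\ge0$ and $a+b\ge1$. By closure under dilation, we may assume $a+b=1$.

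For the tree, restrict the kernel to the points $(\sqrt a,\sqrt b\,\xi,0)\in\mathbb R^6$ with $\xi\in S^3$. Schoenberg's theorem shows that $F(a+by)$ is a nonnegative combination of the $U_n(y)$. Let $\mathbf A_n$ be the indicator matrix of pairs at distance $n$. The three-term recurrence gives

$$U_n(\mathbf A/\rho)=(d-1)^{-n/2}\sum_{0\le j\le n/2}\mathbf A_{n-2j}\ge0.$$

For the lattice, restrict the kernel to the points $\big(\sqrt a,\sqrt{b/k}\,(\cos\theta_j,\sin\theta_j)_{j\le k},0\big)$. Then $F\big(a+\frac bk\sum_j\cos\theta_j\big)$ is positive definite on the torus. Its Fourier coefficients are nonnegative, and they are the entries in question. This proves the claim.

Choose $\eta>0$ with $2\eta<\min(\mu_0,\mu_0+\mu_1-1)$. For large $N$, the polynomial $F=F_N(\cdot+\eta)$ lies in $\mathcal P_m$, and

$$F_N(\mathbf M)=\sum_{n\ge0}\frac{\eta^n}{n!}\,F^{(n)}(\mathbf M-2\eta\mathbf I).$$

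Every term is nonnegative by the claim. If $\mathrm{dist}(i,j)=l\le\deg F$, the term of degree $l$ has an $(i,j)$ entry equal to a positive multiple of $(\mathbf A^l)_{ij}>0$. □

**The $N$-step map.** Consider a $\delta$-modulation on $\mathbb X$. Put

$$w_t=\beta^{-t/2}h_t,\qquad \tilde w_t=\mathbf Mw_t-w_{t-1},\qquad \mathbf E_t=\epsilon^2\beta^{-1/2}(\mathbf L-\mathbf L_t).$$

Equation (2) becomes

$$\begin{pmatrix}w_{t+1}\\ \tilde w_{t+1}\end{pmatrix}=\begin{pmatrix}\mathbf M+\mathbf E_t&\mathbf I\\ \mathbf M^2-\mathbf I+\mathbf M\mathbf E_t&\mathbf M\end{pmatrix}\begin{pmatrix}w_t\\ \tilde w_t\end{pmatrix}.$$

When $\mathbf E_t=0$, the product of $N$ steps is

$$\begin{pmatrix}T_N(\mathbf M)&U_{N-1}(\mathbf M)\\ W_N(\mathbf M)&T_N(\mathbf M)\end{pmatrix}.\tag{7}$$

Fix $N\ge2$ so large that Lemma C.2 applies to all four blocks.

For any modulation, block $(a,b)\in\{1,2\}^2$ of one step vanishes beyond distance $1+a-b$. Block $(a,b)$ of an $N$-step product therefore vanishes beyond distance $N+a-b$. This is exactly the degree of the corresponding polynomial in Equation (7).

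Within these distances, the entries of Equation (7) have a positive lower bound, by Lemma C.2 and vertex transitivity. A $\delta$-modulation changes each entry by at most $C_N\delta$. For small $\delta$, every $N$-step product is therefore nonnegative, and uniformly positive within these distances.

We have $(h_t,g_t)=\beta^{t/2}\big(w_t,\frac{2\sqrt\beta}{1-\beta}\tilde w_t\big)$, so the map in the coordinates $(h,g)$ is also nonnegative. It fixes the state $h=g=\mathbf 1$, so it is row-stochastic.

**Passing to a finite graph $G$.** There is a surjection $\varpi:\mathbb X\to G$ with the following property. For each node $x$, every neighbor of $\varpi(x)$ is the image of exactly one neighbor of $x$, and the remaining neighbors of $x$ are mapped to $\varpi(x)$. For the tree, construct $\varpi$ outwards from a root. For a grid, work coordinatewise, wrapping $\mathbb Z$ around a cycle or folding it onto a path as $\dots,2,1,1,2,\dots,n,n,n-1,\dots$.

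Lift the weights, giving weight $1$ to collapsed edges. Then trajectories lift to trajectories. The $N$-step matrix on $G$ is obtained by summing entries over fibers, so it is row-stochastic. The change of coordinates, its inverse and the intermediate steps are uniformly bounded in the maximum norm. This gives $K$.

The entries between coordinates at equal or adjacent nodes have a positive lower bound. A product of $\mathrm{diam}(G)+1$ such matrices therefore contracts the difference between the largest and smallest coordinates by a fixed factor. Convergence follows. □

### C.3 Proof of Theorem 3.3

On a tree, any positive weights admit a positive measure with $\pi_ia_{ij}=\pi_ja_{ji}$. Each frozen Laplacian is thus self-adjoint in $\ell^2(\pi)$, with spectrum in $[0,\bar\lambda]$. The statement about snapshots follows from Equation (3).

For the instability, multiply all weights by $1+\delta/3$ and then rename $\delta/3$ as $\delta$. It suffices to treat Equation (2) with $\epsilon^2$ replaced by a number $\alpha$ satisfying

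$$(1-\sqrt\beta)^2<\alpha(\sqrt q-1)^2,\qquad \alpha\bar\lambda<2(1+\beta),\qquad\text{where } q=d-1\ge2.\tag{8}$$

**The tree.** For an integer $R$, put $q_x=q$ if $|x|\le3R$ and $q_x=1$ otherwise. For $\ell>3R$, take the tree with levels $-\ell,\dots,\ell$ in which the root has two children and each node at level $x\in(-\ell,\ell)$ has $q_x$ children.

The root gives weight $1$ to both children. A node at level $x$ gives weight $a^+(x,t)$ to each child and $a^-(x,t)$ to its parent. Consider states equal to $u(x,t)$ on one half of the tree and to $-u(x,t)$ on the other. With $D^\pm u(x,t)=u(x\pm1,t)-u(x,t)$, they obey

$$u(x,t+1)=(1+\beta)u(x,t)-\beta u(x,t-1)+\alpha\big(q_xa^+D^+u+a^-D^-u\big)(x,t).\tag{9}$$

Here $u=0$ at $x=-\ell$, and the $D^+$ term is omitted at $x=\ell$.

Until Step 5, we study Equation (9) on all of $\mathbb Z$. A *state* is a pair $(u(\cdot,t),u(\cdot,t-1))$. A *schedule* is a finite sequence of steps with $|a^\pm-1|\le\delta$.

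**Three static media.** Each medium has $a^-=1$ and is specified by $b_x=q_xa^+(x)$. The operator $\mathcal L=-b_xD^+-D^-$ is self-adjoint for the measure with $\pi(x+1)=b_x\pi(x)$. Its quadratic form is $\sum_x\pi(x)(u(x)-u(x-1))^2$. Put $r=1+\delta/2$. The parameters $r_1\in(1,\sqrt r)$ and $x_0<-3R$ are chosen below.

| Medium | $b_x$ | Measure |
|---|---|---|
| Slope | $q$ for $-3R\le x\le3R$, and $r$ otherwise | $\pi_{\rm s}(x)\asymp r^x$ |
| Hill | $q_x/r_1$ for $x<0$, and $q_xr_1$ otherwise | $\pi_{\rm h}(x)\asymp r_1^{\lvert x\rvert}$ |
| Well | $q_xr$ for $x<x_0$, and $q_x/r$ otherwise | $\pi_{\rm w}(x)=r^{-\lvert x-x_0\rvert}\prod_{j<x}q_j$ |

The constants in $\asymp$ depend on $R$. In Steps 1–3, all other constants are independent of $R$ unless stated.

Let $\mathcal L_{\rm s}$ be the slope operator, and put

$$Pu=u(x,t+1)-(1+\beta)u(x,t)+\beta u(x,t-1)+\alpha\mathcal L_{\rm s}u.$$

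Suppose that a function satisfies

$$|Pu|\le\tfrac12\alpha\delta\,\big(|D^+u|+|D^-u|\big)\tag{10}$$

everywhere. Then it solves Equation (9) exactly for some $\delta$-modulation, because changing the slope weights $a^\pm$ by at most $\delta/2$ absorbs $Pu$.

#### Step 1: A slowly falling signal

We have $\mathcal L_{\rm s}r^{-x/2}\ge(\sqrt r-1)^2r^{-x/2}$. By the Schur test with this positive function, the spectrum of $\mathcal L_{\rm s}$ in $\ell^2(\pi_{\rm s})$ lies in $[(\sqrt r-1)^2,\bar\lambda]$. Let $\varrho\in[\sqrt\beta,1)$ be the largest modulus of a root of Equation (3) over this interval.

Put $\lambda(s)=(1+\beta-e^s-\beta e^{-s})/\alpha$. Then $P(e^{st}\psi)=0$ if and only if $\mathcal L_{\rm s}\psi=\lambda(s)\psi$. In terms of $y_x=\psi(x-1)/\psi(x)-1$, the eigenvalue equation is

$$y_{x+1}=\frac{\lambda+y_x}{b_x-\lambda-y_x}.\tag{11}$$

Let $\bar y=(r-1)/4$. For complex $|\lambda|\le\bar y^2$, the right side maps the disc $|y_x|\le\bar y$ into itself. Its derivative there has modulus at most $\max_{b\in\{r,q\}}b/(b-2\bar y)^2<1$. Equation (11) therefore has a unique two-sided orbit $y_x(\lambda)$ in this disc, and the orbit is analytic in $\lambda$.

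It is the limit of iterates started from $0$, so $y_x(0)=0$ and its Taylor coefficients are nonnegative. By Equation (11), they dominate those of $\lambda/(q-\lambda)$. With Cauchy's estimate, this gives for $0<\lambda\le\bar y^2/2$

$$0<y_x\le\bar y<\sqrt r-1,\qquad q^{-1}\le\partial_\lambda y_x\le C,\qquad \partial_\lambda(y_x/\lambda)\ge q^{-2}.\tag{12}$$

Fix $s_0<0$ with $e^{s_0}>\varrho$ and $\lambda(s_0)<\bar y^2/2$. For $s$ near $s_0$, let $\psi_s$ be the resulting positive eigenfunction with $\psi_s(0)=1$. Put

$$\psi=\psi_{s_0},\qquad \tau=\partial_s\log\psi_s\big|_{s=s_0}.$$

Since $\lambda'(s_0)<0$, the increments of $\tau$ lie between two positive constants.

Define $r_1-1$ as the fixed point in the disc of Equation (11) with $b_x=r$ and $\lambda=\lambda(s_0)$. The ratio $\psi(x-1)/\psi(x)$ equals $r_1$ for $x\le-3R$ and tends to $r_1$ as $x\to\infty$.

#### Step 2: Local solutions

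Let $s_*=\frac12\log\beta$. By Equation (8), $0<\lambda(s)<(\sqrt q-1)^2$ on $[s_*,0)$. Hence

$$q+1-qe^{p}-e^{-p}=\lambda(s)$$

defines a smooth function $p(s)\in(-\frac12\log q,0)$ on a neighborhood of $[s_*,s_0]$. The function $e^{p(s)x+st}$ solves $Pu=0$ in the branching region. The contraction in Step 1 and Cauchy's estimate give

$$\log\psi(x)=p(s_0)x+O(e^{-cR}),\qquad \tau(x)=p'(s_0)x+O(e^{-cR})\qquad(|x|\le2R+1).\tag{13}$$

The left side of the equation for $p$ has negative derivative in $p$. Moreover, $\lambda'<0$ on $(s_*,s_0]$, $\lambda'(s_*)=0$ and $\lambda''(s_*)<0$. Hence $p'>0$ on $(s_*,s_0]$ and $p''(s_*)>0$.

Fix $s_1\in(s_*,s_0)$ with $p''(s_1)>0$. The existence of $s_1$ is what the hypothesis on the damping provides. Differentiating twice in $s$ gives the exact solution

$$e^{p(s_1)x+s_1t}\,\big[(t+p'(s_1)x)^2+p''(s_1)x\big].\tag{14}$$

It travels to the left. It is positive for $x>0$ and has a negative part for $x<0$.

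We attach *local models* to a site $x$. They are functions on the stencil $Y=(x',t')\in\{(0,0),(\pm1,0),(0,\pm1)\}$:

- **Type I**, for $|x|\le3R$ and $s\in[s_1,s_0]$: $E=e^{p(s)x'+st'}$ and $\Lambda=t'+p'(s)x'$.
- **Type II**, for any $x$ and $s=s_0$: $E=e^{st'}\psi_s(x+x')/\psi_s(x)$ and $\Lambda=t'+\tau(x+x')-\tau(x)$.

In both cases $E\Lambda=\partial_sE$. Hence $P$ annihilates $f=E\,(A+B\Lambda)$ at the center of the stencil, for all $A,B\in\mathbb R$.

The map $(A,B)\mapsto(D^+f,D^-f)$ has bounded entries and determinant $\pm(D^-E)^2\,\partial_s(D^+E/D^-E)$. For Type I, its modulus is $(e^{-p}-1)^2p'e^p$. For Type II, we have $D^-E=y_x$ and $D^+E=-(\lambda+y_x)/b_x$, so its modulus is

$$|\lambda'|\,\lambda^2\,b_x^{-1}\,\partial_\lambda(y_x/\lambda)\ \ge\ |\lambda'|\,\lambda^2q^{-3}.$$

Both are bounded away from zero. Thus $|D^+f|+|D^-f|\ge c(|A|+|B|)$ uniformly. Consequently, there is $\iota>0$ such that Equation (10) holds at $X=(x,t)$ whenever, for a local model at $x$ and some $A,B$,

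$$\big|u(X+Y)-E(Y)(A+B\Lambda(Y))\big|\le\iota\,(|A|+|B|)\quad\text{on the stencil.}\tag{15}$$

#### Step 3: Reversing the sign

For a state $(u,u')$, define its average in the well by

$$J(u,u')=\frac{\sum_x\pi_{\rm w}(x)\,\big(u(x)-\beta u'(x)\big)}{(1-\beta)\sum_x\pi_{\rm w}(x)}.$$

**Lemma C.3.** *For suitable $R$ and $x_0$, some schedule takes $(\psi,e^{-s_0}\psi)$ to a state with $J<0$.*

*Proof.* Let $\nu>0$ be small. Constants in $O_\nu$ may depend on $\nu$, while those in $O$ may not.

Choose a smooth $\sigma:\mathbb R^2\to[s_1,s_0]$ that equals $s_1$ near the origin, equals $s_0$ for $|X|\ge1$, and satisfies $|X||\nabla\sigma|\le\nu$. A slowly varying function of $\log|X|$ will do. Put

$$\phi(x,t)=p(\sigma)x+\sigma t,\qquad\text{so that}\qquad \nabla\phi=(p(\sigma),\sigma)+O(\nu).$$

Solve $\partial_x\vartheta=p'(\sigma)\,\partial_t\vartheta$ with $\vartheta(0,t)=t$ by characteristics. The coefficient is constant outside the unit disc. Hence $\vartheta$ has bounded first and second derivatives, and $\partial_t\vartheta$ has a positive lower bound, with constants depending on $\nu$. Near the origin, $\vartheta=t+p'(s_1)x$. For $\pm x\ge1$, we have $\vartheta=\Theta_\pm(t+p'(s_0)x)$, where $\Theta_\pm$ are increasing diffeomorphisms of $\mathbb R$.

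For $X=(x,t)\in\mathbb Z^2$, define

$$\Phi=\begin{cases}R\,\phi(X/R),&|X|\le2R,\\ s_0t+\log\psi(x),&|X|>2R,\end{cases}\qquad \theta=\begin{cases}R\,\vartheta(X/R),&|x|\le2R,\\ R\,\Theta_\pm\big((t+\tau(x))/R\big),&\pm x>2R.\end{cases}$$

Our solution is

$$u=e^\Phi\min(Q,R),\qquad Q=\theta^2+S,\qquad S(x)=\max\big(p''(s_1)x,\,-R\big).$$

*Verification of Equation (10).* At $X$, use the Type I model with $s=\sigma(X/R)$ if $|x|\le2R$, and the Type II model otherwise. By Equation (13), the formulas for $\Phi$ and $\theta$ agree at their interfaces up to $O_\nu(e^{-cR})$. On the stencil, Taylor's formula gives

$$\Phi(X+Y)-\Phi(X)=\log E(Y)+O(\nu)+O_\nu(1/R),$$

$$\theta(X+Y)-\theta(X)=\omega\,\Lambda(Y)+O_\nu(1/R).$$

Here $\omega=\omega(X)$ lies between two positive constants depending on $\nu$. The increments of $S$ are $O(1)$. We choose $\nu$ small, then a constant $K_0$ large, and then $R$ large. There are three cases.

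1. *$Q\ge R$ at some point of the stencil.* At that point $\theta^2\le2Q$, so the relative variation of $Q$ on the stencil is $O_\nu(R^{-1/2})$. Hence $\min(Q,R)=R(1+O_\nu(R^{-1/2}))$ on the stencil. Equation (15) holds with $A=Re^{\Phi(X)}$ and $B=0$.

2. *$Q<R$ on the stencil, and $|Q(X)|+|\theta(X)|\ge K_0$.* With $A=Q(X)$ and $B=2\omega\theta(X)$, expanding the square gives
$$e^{-\Phi(X)}u(X+Y)=E\,(A+B\Lambda)+\big(O(\nu)+O_\nu(1/R)\big)(|A|+|B|)+O_\nu(1).$$
Our order of choices makes the error at most $\iota(|A|+|B|)$. After multiplication by $e^{\Phi(X)}$, this is Equation (15).

3. *$Q<R$ on the stencil, and $|Q(X)|+|\theta(X)|<K_0$.* Then $|S(x)|\le K_0+K_0^2<R$, so $x$ is bounded independently of $R$. The same holds for $t$, because $\theta(0,t)=t$ and $\theta$ has increments $O_\nu(1)$. For large $R$, the function $u$ coincides on the stencil with Equation (14). Thus $Pu=0$.

So $u$ solves Equation (9) under a $\delta$-modulation.

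*Early times.* If $Q<R$, then $x<R/p''(s_1)$ and $\theta^2<2R$. On this half-line, $\theta\to-\infty$ uniformly as $t\to-\infty$, since $\tau$ is increasing. Hence $u(\cdot,t)=Re^{s_0t}\psi$ for all sufficiently negative $t$.

*Late times.* For very negative $x_0$, choose an integer $t_1$ with $\theta(x_0,t_1)=O_\nu(1)$. Then $t_1\to\infty$ as $x_0\to-\infty$, and $|\theta(x,t_1)|\le O_\nu(1+|x-x_0|)$. For $x\le x_0/2$, we have $S=-R$ and $\pi_{\rm w}(x)=r^{-|x-x_0|}$. For these $x$,

$$u(x,t_1)-\beta u(x,t_1-1)\le e^{s_0(t_1-1)}\psi(x)\,\big[\theta(x,t_1)^2-(e^{s_0}-\beta)R\big].$$

By Equation (12), $\psi(x)/\psi(x_0)\le r^{|x-x_0|/2}$. For $x>x_0/2$, we use $|\min(Q,R)|\le R$ and $\pi_{\rm w}(x)\le q^{6R+1}r^{-|x-x_0|}$. Summing over $x$ gives

$$\frac{\sum_x\pi_{\rm w}(x)\big(u(x,t_1)-\beta u(x,t_1-1)\big)}{e^{s_0(t_1-1)}\psi(x_0)}\le O_\nu(1)-(e^{s_0}-\beta)R+o(1),$$

where the last term tends to zero as $x_0\to-\infty$ with $R$ fixed. Since $e^{s_0}>\beta$, the right side is negative if we take $R$ large and then $x_0$ sufficiently negative. □

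From now on, $R$ and $x_0$ are fixed, and constants may depend on them.

#### Step 4: Starting from a bounded state

Let

$$\chi(x)=\sum_{j\le x}\pi_{\rm h}(j)^{-1}\Big/\sum_{j\in\mathbb Z}\pi_{\rm h}(j)^{-1}.$$

This function is stationary in the hill and increases from $0$ to $1$.

**Lemma C.4.** *There is a schedule $\Sigma$ with $z_*:=J(\Sigma(\chi,\chi))>1$.*

*Proof.* Put $f=1-\chi$. For $x>3R$, $f$ is a positive multiple of $r_1^{-x}$. In the same range,

$$\psi=c_1r_1^{-x}+c_2(r_1/r)^x,$$

and $c_1>0$ because $\psi(x-1)/\psi(x)\to r_1$. On the left, both $f$ and $\psi$ are $O(r_1^{|x|})$. Since $r_1^2<r$, there is $c>0$ with $f-c\psi\in\ell^2(\pi_{\rm s})$.

Run the slope medium from the state $(f,f)$. By Step 1, the contribution of $f-c\psi$ is $o(e^{s_0t})$ in $\ell^2(\pi_{\rm s})$. The contribution of $c\psi$ is $c\,(c_+z_+^t+c_-z_-^t)\,\psi$, where

$$z_+=e^{s_0}>z_-=\beta e^{-s_0},\qquad c_+=\frac{1-z_-}{1-z_-/z_+}>0.$$

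We have $\pi_{\rm w}\le C\pi_{\rm s}$ and $\psi\in\ell^2(\pi_{\rm w})$. Hence the state, divided by $cc_+e^{s_0t}$, converges to $(\psi,e^{-s_0}\psi)$ in $\ell^2(\pi_{\rm w})^2$.

Both $J$ and the schedule of Lemma C.3 are continuous on this space. Let $\Sigma$ consist of a sufficiently long run of the slope, followed by that schedule. Then $J(\Sigma(f,f))<0$. Every schedule fixes the state $(1,1)$, and $J(1,1)=1$. The claim follows by linearity. □

#### Step 5: Closing the cycle on a finite tree

We return to the levels $-\ell,\dots,\ell$, with the boundary conditions of Equation (9). Let $o=\ell$ for the hill and $o=x_0$ for the well. In either medium, put

$$\chi_\ell(x)=\frac1Z\sum_{-\ell<j\le\min(x,o)}\pi(j)^{-1},\qquad Z=\sum_{-\ell<j\le o}\pi(j)^{-1}.$$

Define a functional and a rank-one map by

$$J_\ell(u,u')=\frac{\langle\chi_\ell,u-\beta u'\rangle_\pi}{(1-\beta)\langle\chi_\ell,\chi_\ell\rangle_\pi},\qquad \Pi_\ell(u,u')=J_\ell(u,u')\,(\chi_\ell,\chi_\ell).$$

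Since $\chi_\ell(o)=1$ and $\pi(o)\ge c\sum\pi$, the maps $\Pi_\ell$ are uniformly bounded in the maximum norm.

**Lemma C.5.** *In the hill and in the well, the propagator over $\ell^2$ steps equals $\Pi_\ell+o(1)$ in the $\ell^\infty$ operator norm, as $\ell\to\infty$.*

*Proof.* Let $\Omega=r_1$ for the hill and $\Omega=r$ for the well. Direct computation gives $\mathcal L\chi_\ell=e_\ell\mathbf 1_o$, where $e_\ell=1/(\pi(o)Z)=O(\Omega^{-\ell})$. Thus the self-adjoint operator $\mathcal L'=\mathcal L-e_\ell\mathbf 1_o\mathbf 1_o^\top$ annihilates $\chi_\ell$.

Suppose that $u$ vanishes at $-\ell$ and at $o$. Join each site $x$ to one of these zeros, moving away from $0$ in the hill and towards $x_0$ in the well. The $n$-th edge of this path has coefficient at least $c\,\Omega^n\pi(x)$ in the quadratic form. Summing increments along the path and applying Young's convolution inequality with the kernel $\Omega^{-n/2}$ gives

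$$\|u\|_\pi^2\le C\langle u,\mathcal Lu\rangle_\pi=C\langle u,\mathcal L'u\rangle_\pi.$$

By the min–max principle, $0$ is a simple eigenvalue of $\mathcal L'$, and all the others lie in $[1/C,\bar\lambda]$.

The propagators of $\mathcal L'$ are therefore uniformly bounded in $\ell^2(\pi)^2$. After $\ell^2$ steps, they are within $O(e^{-c\ell^2})$ of $\Pi_\ell$. By Duhamel's formula and Gronwall's inequality, replacing $\mathcal L'$ by $\mathcal L$ adds an error $O(\ell^2\Omega^{-\ell})$. Passing to the maximum norm costs a factor of order $(\sum\pi/\min\pi)^{1/2}=O(\Omega^{\ell/2})$. Both errors still tend to zero. □

One period of our modulation consists of $\ell^2$ steps of the hill, then the restriction $\Sigma_\ell$ of $\Sigma$ to the finite tree, and then $\ell^2$ steps of the well. The maps $\Sigma_\ell$ are uniformly bounded. By Lemma C.5, the period map is

$$\mathbf B_\ell+o(1),\qquad \mathbf B_\ell=\Pi_\ell^{\rm w}\,\Sigma_\ell\,\Pi_\ell^{\rm h}.$$

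The map $\mathbf B_\ell$ is uniformly bounded, has rank at most one, and has trace

$$z_\ell=J_\ell^{\rm h}(\chi_\ell^{\rm w},\chi_\ell^{\rm w})\cdot J_\ell^{\rm w}\big(\Sigma_\ell(\chi_\ell^{\rm h},\chi_\ell^{\rm h})\big).$$

The first factor tends to $1$. Indeed, the sites $|x|<\ell/2$ carry a vanishing fraction of $\pi_{\rm h}$. On $x\le-\ell/2$, we have $\chi_\ell^{\rm h}\to0$ uniformly. On $x\ge\ell/2$, which carries a fraction bounded away from zero, $\chi_\ell^{\rm h}\to1$ uniformly and $\chi_\ell^{\rm w}=1$.

The second factor tends to $z_*$ by dominated convergence. Here we use that $\chi_\ell^{\rm h}\to\chi$ and $\chi_\ell^{\rm w}\to1$ pointwise, that $\Sigma$ has a fixed number of steps, and that $\pi_{\rm w}$ is summable. Hence $z_\ell\to z_*>1$.

For large $\ell$, the resolvent

$$(z-\mathbf B_\ell)^{-1}=z^{-1}\big(\mathbf I+\mathbf B_\ell/(z-z_\ell)\big)$$

is uniformly bounded on the circle $|z-z_*|=(z_*-1)/2$. An $o(1)$ perturbation therefore retains an eigenvalue inside this circle. So the period map has an eigenvalue of modulus greater than $1$, which gives an exponentially growing trajectory on the finite tree. □

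### C.4 Proof of Proposition 3.4

For symmetric weights, $-\delta\mathbf L\preceq\mathbf L_t-\mathbf L\preceq\delta\mathbf L$. Hence $\mathbf L_t-\mathbf L=\mathbf L^{1/2}\Delta_t\mathbf L^{1/2}$ with $\|\Delta_t\|_2\le\delta$. The sequence $y_t=\mathbf L^{1/2}h_t$ obeys the unmodulated Equation (2) with forcing $-\epsilon^2\mathbf L\Delta_ty_t$.

By Parseval's identity, the $\ell^2$ gain from $(\Delta_ty_t)$ to $(y_t)$ is at most

$$\Gamma=\sup_{0<\mu\le2,\ \omega\in\mathbb R}\ \frac{\mu}{\big|\mu-(1+\beta)(1-\cos\omega)+i(1-\beta)\sin\omega\big|}.$$

This is finite. For $\cos\omega\ge0$, use $1-\cos\omega\le|\sin\omega|$. For $\cos\omega\le0$, the denominator is bounded away from zero because $\mu\le2<2(1+\beta)$.

If $\delta\Gamma<1$, the small-gain theorem [18] gives $\sum_t\|y_t\|_2^2<\infty$. The graph is connected, so $h_t$ minus its mean tends to zero. By symmetry of the weights, the mean obeys the recurrence with $\lambda=0$, so it converges. □

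## D Limitations

Our results concern the discrete update with one channel, constant damping and weights close to $1$. They do not classify general state-dependent damping or channel mixing.

The unstable trees must grow as $\delta\to0$, and the construction makes them extremely large. We do not estimate the smallest possible size. Theorem 3.3 rules out a guarantee that is independent of graph size, but it does not show that training produces the unstable modulation. We report no experiments.
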